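# AN EXACT SCALABILITY CRITERION FOR ASYNCHRONOUS NONLINEAR MULTISPLITTING METHODS WITH OVERLAP ON UNIFORMLY CONTRACTIVE GRID PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when asynchronous nonlinear multisplitting relaxation keeps a positive convergence rate per unit of real time as the number of processors grows. The systems are locally coupled on a periodic $d$-dimensional grid, and each site belongs to $m$ processors. Near the solution, the local sweeps contract in a maximum norm by a factor independent of the grid size. Sweeps cannot be interrupted, and their durations are independent copies of an arbitrary random variable $T\ge1$.

If each site keeps the result computed from the newest data, the rate stays bounded away from zero on all such systems if and only if

$$\int_1^\infty\big(t^{d+m}\,\mathbb P(T>t)^m\big)^{2/(d+2)}\,\frac{dt}{t}<\infty .$$

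When the integral diverges, no scheduling of the sweeps and no adaptive convex weighting of their results achieves this, even on a linear model problem. For the classical scheme with fixed weights bounded away from zero, the criterion is the same integral with $m$ replaced by $1$, whatever the overlap.

## 1. Introduction

We are concerned with a large system

$$F(x)=0,\qquad F:D\subset\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

whose unknowns are distributed over $\alpha$ processors by possibly overlapping sets $J_1,\dots,J_\alpha$. A nonlinear multisplitting (Frommer [2], after O'Leary and White [3]) consists of

(a) maps $f^{(i)}$ with $f^{(i)}(x;x)=F(x)$;

(b) nonnegative diagonal matrices $E_i$, supported on $J_i$, whose sum is the identity.

Let $G^{(i)}(x)$ be the outcome of one AOR sweep of processor $i$ started from $x$. The scalar equations may be solved exactly, or by a Newton, chord or Steffensen step. Memon, Chandio and Kazi [1] studied the iteration

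$$x^{p+1}=\sum_{i\in J(p)}E_i\,G^{(i)}\big(x^{s_i(p)}\big)+\sum_{i\notin J(p)}E_i\,x^p, \tag{1.2}$$

where $J(p)$ is the set of processors delivering at step $p$ and $s_i(p)\le p$. Its linear form goes back to [4]. They proved local convergence under an H-matrix hypothesis on $F'(x^*)$.

The purpose of (1.2) is to keep a large machine from being held up by its slowest processors. A convergence theorem does not say whether this is achieved, or whether overlap helps. Asynchronous and synchronous speeds have been compared for given schedules [5], through stochastic performance models [6], for exponential delays [7], and for stochastic gradients [8]. Rates for linear relaxation with bounded delays are given in [9].

The closest results on heavy tails concern processors that wait for their neighbours, so that the running time is a last-passage time. On a $d$-dimensional grid, this time grows linearly only if $\mathbb ET^{d+1}<\infty$, and it does so if $\int\mathbb P(T>t)^{1/(d+1)}dt<\infty$ [10, 11]. General networks are treated in [12]. The moment condition alone is not sufficient [13].

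For asynchronous multisplitting we obtain conditions that are both necessary and sufficient. Put

$$\mathcal I_\mu=\int_1^\infty\big(t^{d+\mu}\,\mathbb P(T>t)^\mu\big)^{2/(d+2)}\,\frac{dt}{t}. \tag{1.3}$$

Assume local coupling, uniform contraction, $m$-fold overlap, and independent, identically distributed, uninterruptible sweep times $T\ge1$ (Section 2). Call a method *scalable* if its rate per unit time is bounded below independently of the grid size. We prove the following.

* Keeping the result based on the newest data is scalable exactly when $\mathcal I_m<\infty$. Otherwise no procedure that schedules the sweeps and combines their results convexly is scalable (Theorem 1).
* The scheme (1.2), with weights bounded away from zero, is scalable exactly when $\mathcal I_1<\infty$ (Theorem 2).

For $\mathbb P(T>t)\asymp t^{-\beta}$ the two conditions are $\beta>1+d/m$ and $\beta>1+d$. So overlap protects against slow processors, but fixed weights lose this gain, because a late result writes an old error back into the iterate. In the plane with twofold overlap, the first condition is precisely that $T$ has finite variance.

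Two ideas in the proofs have precedents. Berger and Torri [14] count points on paths of bounded Dirichlet energy, and Lemma 1 shares one such energy budget among all scales. A multiscale construction of paths through heavy weights, related to Lemma 4, appears in Ganguly, Ginsburg and Nam [13].

## 2. Nonlinear Multisplitting Methods with Random Computing Times

Fix integers $d,b,m\ge1$ and a number $\sigma\in(0,1)$. The grid size $L\ge3$ varies. We make three assumptions.

(1) The unknowns form blocks $x_z$ indexed by the *sites* $z\in(\mathbb Z/L\mathbb Z)^d$. Distances $|\cdot|$ are taken in the maximum metric. Each $J_i$ is a nonempty set of sites of diameter at most $b$. Each site lies in exactly $m$ of these sets, and the corresponding processors are its *owners*. For each $i$ we fix a site of $J_i$, called its *home*.

(2) Each block carries a norm. Write $\varepsilon_z(x)=\|x_z-x_z^*\|$ and $\|x-x^*\|=\max_z\varepsilon_z(x)$. In some ball $B_L$ around $x^*$,

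$$\varepsilon_z\big(G^{(i)}(x)\big)\le\sigma\max_{|z'-z|\le b}\varepsilon_{z'}(x),\qquad z\in J_i. \tag{2.1}$$

(3) In a *task*, processor $i$ reads the current vector $x(s)$ at a time $s$ and later delivers $G^{(i)}_z(x(s))$ for $z\in J_i$. Tasks cannot be interrupted. Their durations are independent copies of a finite random variable $T\ge1$. Simultaneous deliveries are processed one after another, before any reading at the same instant.

Assumption (2) covers both methods of [1]. Under the hypotheses of its Theorems 1 and 2, $G^{(i)}$ fixes $x^*$ and is differentiable there. Let $\varrho$ be the spectral radius of the absolute Jacobi matrix of $F'(x^*)$, and suppose $|1-\omega|+\omega\varrho<\sigma$. By [1, (4.22)], the rows in $J_i$ of these derivatives have norm less than $\sigma$ in a common weighted maximum norm. This gives (2.1) whenever $G_z^{(i)}$ depends only on sites within distance $b$ of $z$. Implicit time steps for monotone reaction–diffusion equations at a fixed mesh ratio are typical examples.

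In both methods below, every processor starts at time $0$ and begins a new task as soon as it has delivered.

**Method-N (newest data).** Each site stores the reading time of its present value, initially $-1$. A delivered result replaces that value if its reading time is later, and is ignored otherwise.

**Method-W (fixed weights).** The owners of $z$ have weights $e_z^{(i)}\ge0$ with sum $1$. A delivery by processor $i$ causes

$$x_z\leftarrow\big(1-e_z^{(i)}\big)x_z+e_z^{(i)}G_z^{(i)}(x(s)),\qquad z\in J_i .$$

Method-W is (1.2). Method-N uses the time-stamp rule known from replicated databases [15]. Weights that vary during the iteration also occur in [16].

Both are instances of an *admissible procedure*. Such a procedure starts tasks on idle processors at times chosen from the observed past. It takes for $x_z(t)$ any convex combination of $x_z(0)$ and the results delivered for $z$ up to time $t$. By (2.1), the iterates stay in $B_L$ if $x(0)\in B_L$. The *rate* is

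$$\lambda_L=\liminf_{t\to\infty}\Big(-\frac1t\log\|x(t)-x^*\|\Big).$$

The negative results use the following *model problem*, in which $z'\sim z$ denotes the $2d$ nearest neighbours:

$$F_z(x)=(2d+1)x_z-\sum_{z'\sim z}x_{z'},\qquad G_z^{(i)}(x)=\frac{x_z}2+c_0\sum_{z'\sim z}x_{z'},\qquad x_z(0)=1, \tag{2.2}$$

with $c_0=1/(4d+2)$. This is the extrapolated Jacobi sweep $(r,\omega)=(0,\tfrac12)$. It satisfies (2.1) globally, with $x^*=0$ and $\sigma=1-c_0$.

## 3. Preliminary Knowledge

Constants $C$ may depend on $d,b,m$ and the law of $T$, but never on $L$. A duration has *class* $k$ if it lies in $[2^k,2^{k+1})$. Since the tail of $T$ is monotone, $\mathcal I_\mu<\infty$ is equivalent to

$$\sum_{k\ge0}\big(2^{k(d+\mu)}\,\mathbb P(T\ge2^k)^\mu\big)^{2/(d+2)}<\infty. \tag{3.1}$$

A *track* of slope $\Lambda$ is a finite sequence $(u_j,y_j)\in\mathbb Z\times\mathbb Z^d$, $j\ge1$, with $u_j>u_{j-1}$ and $|y_j-y_{j-1}|\le\Lambda(u_j-u_{j-1})$, where $(u_0,y_0)=(0,0)$.

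**Lemma 1:** *For finitely many classes $k\ge0$ and for $u=1,2,\dots$, let $O_k(u)\subset\mathbb Z^d$ be random sets, the families belonging to different $u$ being independent. Suppose that*

$$\mathbb E\,\#\big(O_k(u)\cap Q\big)\le2^{-k}a_k^{1+d/2}$$

*for every dyadic cube $Q$ of side $2^k$, where $\theta:=(\sum a_k)^{1/2}\le1$. Let $Y(t)$ be the maximum of $\sum_j2^{k(j)}$ over tracks of slope $\Lambda$ with $u_j\le t$ and $y_j\in O_{k(j)}(u_j)$. Then almost surely*

$$\limsup_{t\to\infty}Y(t)/t\le C(d,\Lambda)\,\theta .$$

**Proof:** Omit the classes with $a_k=0$. A *configuration* is a finite set of triples $(u,y,k)$ with distinct times $u$. It is *open* if $y\in O_k(u)$ for all its triples.

Build a polygon $\gamma$ that starts at $(0,0)$ and is constant after its last vertex. Insert the triples as vertices in order of decreasing $k$, and for equal $k$ in order of increasing $u$. For a triple, let $\bar y$ be the value $\gamma(u)$ just before its insertion. Let $\Delta$ be the time since the preceding triple of the same class, or since $0$ if there is none.

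The insertion raises $\int\|\gamma'\|_2^2$ by $\|y-\bar y\|_2^2(1/\Delta^-+1/\Delta^+)$. Here $\Delta^-$ and $\Delta^+$ are the times to the adjacent vertices, with $\Delta^+=\infty$ at the end. Since $\Delta^-\le\Delta$, a track ending by time $t$ satisfies

$$\sum\|y-\bar y\|_2^2/\Delta\le d\Lambda^2t. \tag{3.2}$$

Put $h_k=C_0a_k/\theta$ and give each triple the score

$$\psi=1-\frac{\theta\|y-\bar y\|_2^2}{2^k\Delta}-\frac{h_k\Delta}{2^k}.$$

Fix the triples already inserted, and sum $\mathbb P(y\in O_k(u))\,e^\psi$ over all choices of the next triple of class $k$. Grouping the points $y$ into dyadic cubes bounds this sum by

$$C2^{-k}a_k^{1+d/2}\sum_{\Delta\ge1}\Big(1+\frac{\Delta}{\theta2^k}\Big)^{d/2}e^{-h_k\Delta/2^k}\le Ca_k^{1+d/2}\big(h_k^{-1}+\theta^{-d/2}h_k^{-1-d/2}\big)\le\frac12,$$

provided $C_0=C_0(d)$ is large.

Let $Z$ be the sum of $\exp(\sum\psi)$ over all open configurations. By independence, $\mathbb EZ\le\prod_k\sum_{j\ge0}2^{-j}<\infty$, so $Z$ is almost surely finite.

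In an open configuration, the triples of class at least $l$ form an open configuration and keep their scores. Those scores therefore sum to at most $\log Z$. As $2^k=1+\sum_{l=1}^k2^{l-1}$, we get $\sum2^k\psi\le2^{\max k}\log Z$. For a track, the numbers $\Delta$ of each class sum to at most $t$. With (3.2) this gives

$$Y(t)\le\theta d\Lambda^2t+t\sum_kh_k+2^{\max k}\log Z ,$$

and $\sum h_k=C_0\theta$. ∎

Extend the grid periodically to $\mathbb Z^d$. For $S\subset\mathbb R^d\times\mathbb R$ define

$$\operatorname{dens}S=\limsup_{t\to\infty}\frac1t\sup_\gamma\operatorname{meas}\{v\in[0,t]:(\gamma(v),v)\in S\},$$

where $\gamma$ ranges over the $b$-Lipschitz curves with $\gamma(0)\in[0,L]^d$. This *density* is finitely subadditive. A *cell* is a dyadic cube in $\mathbb R^{d+1}$.

**Lemma 2:** *Let each cell of side $R$ be bad with probability at most $q\le1$. Suppose that independent variables are attached to the integer times, and that the state of a cell depends only on those within time $C'R$ of it. Then the union of the bad cells has density at most $C(d,b,C')\,q^{1/(d+2)}$ almost surely.*

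**Proof:** Split the time slabs of length $R$ into boundedly many arithmetic progressions, each consisting of independent slabs. For one progression, let $O_0(u)$ be the set of spatial indices of the bad cells in its $u$-th slab. Given a curve, choose one bad cell that it meets from each slab in which it meets one. After boundedly many initial terms are removed, these cells form a track of bounded slope. Apply Lemma 1 with $a_0=q^{2/(d+2)}$. ∎

Let the processors run without pauses. For $1\le\mu\le m$, let $S_{\mu,w}$ be the set of space-time points at which some site within distance $b$ has $\mu$ owners executing tasks of duration at least $w$.

**Lemma 3:** *If $\mathcal I_\mu<\infty$, then for each $\epsilon>0$ there is $w\ge1$, independent of $L$, such that $\operatorname{dens}S_{\mu,w}\le\epsilon$ almost surely.*

**Proof:** Let $a_k^0$ be the $k$-th term of (3.1), and set

$$a_k=\sum_la_l^0\,2^{-|k-l|/(\mu(d+2))}.$$

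Then $\sum a_k<\infty$. Define $\phi_k$, $\nu_k$ and $\chi$ by

$$2^{kd}\phi_k^\mu=a_k^{1+d/2},\qquad \nu_k=2^{kd}\phi_k^{\mu-1},\qquad\chi=1/(2\mu).$$

We have $a_k\ge a_k^0$, and consecutive $a_k$ differ by a factor of at most $2^{1/(\mu(d+2))}$. Hence

$$2^k\mathbb P(T\ge2^k)\le\phi_k,\qquad\phi_{k+1}\le2^{-\chi}\phi_k,\qquad\nu_{k+1}\ge2^{\chi}\nu_k. \tag{3.3}$$

Take independent copies $T_{i,u}$ of $T$, for $u\in\mathbb Z$. Processor $i$ starts at most one task in $[u,u+1)$, and we give that task the duration $T_{i,u}$. If $T_{i,u}$ has class $k$, call $(i,u)$ a *bar* of class $k$, whether or not it is used. Identify it with the segment $\{\text{home of }i\}\times[u,u+2^{k+2}]$. By (3.3),

$$\mathbb P\big(i\text{ has a bar of class}\ge k\text{ meeting a given time interval of length }2^{k+2}\big)\le C\phi_k. \tag{3.4}$$

Let $w=2^{k_0}$ with $k_0$ large. For each point $X\in S_{\mu,w}$, with time coordinate $v$, choose $\mu$ tasks witnessing its membership. Among their bars let $(i,u)$ have the least class, $k\ge k_0$. Let $y\in\mathbb Z^d$ be a copy of the home of $i$ within spatial distance $2b$ of $X$. The rest of the proof has three parts.

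*Part I: Very long bars.* Let $k_*$ be the least integer $\ge k_0$ with $2^{k_*}>L$. By (3.4) and the ergodic theorem, the points with $2^k>L$ have density at most

$$CL^d\phi_{k_*}^\mu\le Ca_{k_*}^{1+d/2}.$$

Next consider the times lying within $2^l$ of a bar of some class $l\ge k_1$, anywhere on the grid. They have frequency at most $CL^d\phi_{k_1}$. Choose $k_1=k_1(L)$ so that this is at most $\epsilon/2$. We discard both kinds of points.

*Part II: Cubes that are not overfull.* Colour the processors with boundedly many colours so that those sharing a site have different colours. Call $i$ *$(k,u)$-exposed* if some site of $J_i$ has $\mu-1$ other owners with bars of class $\ge k$ meeting $[u,u+2^{k+2}]$. This event depends only on colours other than that of $i$. The processor $i$ attached to $X$ is $(k,u)$-exposed.

Fix a colour, and consider the points $X$ whose processor $i$ has this colour. Call a dyadic cube $Q$ of side $2^k\le L$ *overfull at time $u$* if more than $C_1\nu_k$ exposed processors of this colour have their homes in it. The constant $C_1$ is fixed in Part III.

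Let $O_k(u)$ consist of the homes, outside overfull cubes, of the exposed processors of this colour for which $T_{i,u}$ has class $k$. Conditionally on the other colours, these sets are independent for different $u$, and

$$\mathbb E\,\#(O_k(u)\cap Q)\le C_1\nu_k2^{-k}\phi_k=C_12^{-k}a_k^{1+d/2}.$$

Given a curve, consider its points up to time $t$ for which $y\in O_k(u)$. Retain one pair $(v,y)$ for each bar that occurs. Go through these bars in order of decreasing class. Pick a bar unless its start is within $2^{k'}$ of the start $u'$ of an already picked bar of class $k'$.

Every time under consideration then lies within $5\cdot2^{k'}$ of some picked start $u'$. Two picked bars satisfy $|u-u'|>\max(2^k,2^{k'})$, so

$$|y-y'|\le4b+b|v-v'|\le9b|u-u'| .$$

Thus the picked bars form a track of slope $9b$, once we drop those that start before a time depending only on $L$ and $b$. By Lemma 1, these points have density at most $C(\sum_{k\ge k_0}a_k)^{1/2}$.

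*Part III: Overfull cubes.* Put $K=4d\mu$, and fix an integer $M$ with $M\chi/2\ge2K(d+1)+1$. By (3.3),

$$2^{ld/K}\phi_l\le C2^{-\chi l/2}. \tag{3.5}$$

Suppose that $y$ lies in an overfull cube $Q$. We distinguish three cases.

(a) Suppose at least $C_1\nu_k/2$ processors with homes in $Q$ are exposed by bars of classes in $[k,2Kk)$ alone. For given $Q$ and $u$, the expected number of such processors is at most $C\nu_k$, by (3.4). The exposure events have a dependency graph of bounded degree, so they split into boundedly many independent families. For large $C_1$, Chernoff's bound shows that (a) has probability at most $Ce^{-\nu_k}$.

Call a cell of side $2^{2Kk}$ bad if such a pair $(Q,u)$ occurs within distance $C2^k$ of it. This has probability at most $C2^{2Kk(d+1)}e^{-\nu_k}\le C2^{-k}$. Only bars of class below $2Kk$ are involved, so Lemma 2 applies.

Now suppose (a) fails. Call $X$ *$l$-crowded* if $M$ different processors have bars of class $\ge l$ within distance $2^{l/K}$ of $X$. A processor shares sites with boundedly many others, and $\nu_k\to\infty$. Hence $X$ is $2Kk$-crowded when $k_0$ is large.

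Take the largest $l$ for which $X$ is $l$-crowded. By Part I, $l<k_1$. Choose one bar for each of the $M$ processors. By maximality, one of these bars has class exactly $l$.

(b) Suppose all $M$ bars have class below $2Kl$. Call a cell of side $2^{2Kl}$ bad if it contains a point within $2^{l/K}$ of bars of $M$ different processors with classes in $[l,2Kl)$. By (3.4), (3.5) and a union bound over integer points, this has probability at most

$$C2^{2Kl(d+1)}\big(C2^{-\chi l/2}\big)^M\le C2^{-l}.$$

Lemma 2 applies again.

(c) Suppose one of the bars has class $\ge2Kl$. As $X$ is not $2Kl$-crowded, the cell of side $2^l$ containing it has two properties:

* fewer than $M$ processors have bars of class $\ge2Kl$ within $2^l$ of the cell;
* some bar of class exactly $l$ within $2^l$ of the cell has its home within $2^{1+l/K}$ of the home of one of those processors.

Call such cells bad, and condition on all bars of class $\ge2Kl$. The remaining $T_{i,u}$ are independent, and each has class $l$ with probability at most $2^{1-l}\phi_l$. By (3.5), a cell is bad with conditional probability at most $C2^{-\chi l/2}$. Lemma 2 applies conditionally.

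For fixed $L$, only finitely many $k$ and $l$ occur. The densities in (a)–(c) decrease geometrically in $k$ or $l$, with constants independent of $L$. So, apart from the term $\epsilon/2$, the sum of all our bounds tends to zero as $k_0\to\infty$, uniformly in $L$. ∎

The next lemma goes in the opposite direction. Fix a power of two $\eta<1$. A *window* of class $k$ is a half-open dyadic time interval of length $\eta2^k$.

**Lemma 4:** *For each $k\ge k_0$, each $z\in(b+1)\mathbb Z^d$ and each window $I$ of class $k$, let an "opportunity" be present with probability $\pi_k$, independently. A present opportunity carries a closed interval $\hat I\supset I$ of length at most $4\cdot2^k$. Suppose that*

$$\sum_k(2^{kd}\pi_k)^{2/(d+2)}=\infty .$$

*Then for each $\delta\in(0,1)$ there are $t_0\ge2^{k_0}$ and a randomized rule which inspects opportunities from a fixed finite set one at a time, and selects every one it finds present, such that:*

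*(i) the selected intervals $\hat I$ are disjoint subsets of $(0,t_0)$;*

*(ii) the part of $(0,t_0)$ that they leave uncovered has expected length at most $\delta t_0$;*

*(iii) a nearest-neighbour tour from $0$ through the selected sites in time order, and back to $0$, needs at most $\delta t_0$ steps.*

**Proof:** We may lower $\pi_k$ by tossing a coin before each inspection. So assume that each $a_k:=(2^{kd}\pi_k)^{2/(d+2)}$ is a power of two not exceeding $1$, and omit the classes with $a_k=0$. The series still diverges. Put

$$\theta=\frac{\delta\sqrt\eta}{3d},\qquad\tau_k=\frac{A2^k}{a_k},\qquad R_k=\theta\sqrt{2^k\tau_k},$$

where $A\ge32$ is a large power of two.

Among classes with equal $\tau_k$, keep only the largest. This retains at least half of their total $a_k$. Also discard the finitely many classes with $\pi_k>\delta/8$ or $R_k<b+1$. From the rest choose a finite set whose sum $\sum a_k$ is large, and let $t_0=\max\tau_k$.

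Start with the polygon $\gamma=0$, and treat the classes in order of decreasing $\tau_k$. At stage $k$, call an open dyadic interval $U\subset(0,t_0)$ of length $\tau_k$ *free* if it meets no interval selected earlier.

The *candidates* for a free $U$ are the opportunities of class $k$ whose window lies in the middle half of $U$ and whose site is within $R_k$ of $\gamma$ at the midpoint of the window. Their number, multiplied by $\pi_k$, is at least

$$\frac{\tau_k}{2^{k+1}}\Big(\frac{R_k}{b+1}\Big)^d\pi_k=\frac{\theta^dA^{1+d/2}}{2(b+1)^d}\ge1$$

for large $A$. Try up to $\lceil\delta/(8\pi_k)\rceil$ candidates, stopping at the first one present. The probability of success lies in $[\delta/16,\delta/4]$. On success we have $\hat I\subset U$, which gives (i).

After a success, add to $\gamma$ the tent function supported on $U$ that makes it pass through the selected site at the midpoint of the window. All vertices from earlier stages lie in selected intervals or at multiples of $\tau_k$. Hence $\gamma$ was affine on $U$, and $\int\|\gamma'\|_2^2$ rises by exactly the energy of the tent. That energy is at most

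$$8dR_k^2/\tau_k\le8d\theta^2|\hat I|/\eta .$$

The final energy is therefore at most $8d\theta^2t_0/\eta$. By Cauchy–Schwarz, the $\ell^1$-length of $\gamma$ is at most $\delta t_0$. This gives (iii).

Before stage $k$, the expected number of selected intervals is at most $\delta t_0/(4\tau_k)$. An interval $U$ that is neither free nor covered contains an endpoint of one of them. Such intervals have expected total length at most $\delta t_0/2$.

If (ii) failed, every stage would thus have at least $\delta t_0/(2\tau_k)$ free intervals on average. It would cover an expected new length of at least

$$\frac{\delta t_0}{2\tau_k}\cdot\frac\delta{16}\cdot\eta2^k=\frac{\delta^2\eta}{32A}\,a_kt_0 .$$

This is impossible once $\sum a_k>32A/(\delta^2\eta)$. ∎

## 4. Convergence Analysis of Method-N

**Theorem 1:** *Assume (1)–(3).*

*(a) If $\mathcal I_m<\infty$, there is $c>0$, depending only on $d,b,m,\sigma$ and the law of $T$, such that Method-N has $\lambda_L\ge c$ almost surely, for every $L$ and every $x(0)\in B_L$.*

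*(b) If $\mathcal I_m=\infty$, then for each $c>0$ and all sufficiently large $L$, every admissible procedure for the model problem (2.2) has $\lambda_L\le c$ almost surely.*

**Proof:** *Part I: Proof of (a).* Choose $w$ from Lemma 3 with $\mu=m$ and $\epsilon=1/4$.

Trace the error backwards from a site $z_1$ at time $t_1=t$. Suppose $z_j$ has accepted a result by time $t_j$, and let $t_{j+1}\le t_j-1$ be the reading time of its current value. By (2.1), there is a site $z_{j+1}$ within distance $b$ such that

$$\varepsilon_{z_j}(x(t_j))\le\sigma\,\varepsilon_{z_{j+1}}(x(t_{j+1})).$$

After some number $N$ of steps we reach an initial value, and we set $t_{N+2}=0$. Thus $\varepsilon_{z_1}(x(t))\le\sigma^N\|x(0)-x^*\|$.

The polygon through the points $(z_j,t_j)$, kept constant on $[0,t_{N+1}]$, lifts to a $b$-Lipschitz curve. During $(t_{j+1},t_j)$ it stays within $b$ of $z_j$.

In that interval each owner of $z_j$ delivers at most once, because a second delivery would carry a reading time later than $t_{j+1}$. So the interval splits into at most $m+1$ pieces in which no owner delivers. On each piece of length at least $w$, the curve lies in $S_{m,w}$. Almost surely, for all large $t$, it follows that

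$$t\le(N+1)(m+1)w+t/2 .$$

Hence $\lambda_L\ge\log(1/\sigma)/(2(m+1)w)$.

*Part II: A representation of the durations.* Fix a small power of two $\eta$. Take independent variables $\xi_{i,k,I,j}$ for all processors $i$, classes $k$, windows $I$ of class $k$, and $j\ge1$. With probability $\mathbb P(T\ge2^k\mid T<2^{k+1})$, the variable is drawn from the law of $T$ conditioned on class $k$, and otherwise it is $0$. It is always $0$ if class $k$ has probability zero. By telescoping, the maximum of one variable from each class has the law of $T$.

When processor $i$ starts a task, this is, for each $k$, its $j$-th start within some window $I$ of class $k$. Give the task the maximum over $k$ of the corresponding $\xi_{i,k,I,j}$ as its duration. No variable is used twice, so this realizes assumption (3) for every admissible procedure.

Take $k_0$ with $\eta^22^{k_0}\ge1$. For $k\ge k_0$, say that $i$ is *flagged* in $I$ if $\xi_{i,k,I,j}>0$ for some $j\le\eta|I|$. The flags are independent and do not depend on the procedure. A flag has probability

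$$q_k\ge\tfrac12\min(1,\eta^2g_k),\qquad\text{where } g_k=2^k\,\mathbb P(T\text{ has class }k).$$

We claim that

$$\mathcal I_\mu=\infty\quad\Longrightarrow\quad\sum_k(2^{kd}q_k^\mu)^{2/(d+2)}=\infty. \tag{4.1}$$

If this series converged, the sequence $2^{kd/\mu}g_k$ would belong to $\ell^{2\mu/(d+2)}$. Convolution with a geometric sequence preserves this space, and

$$2^{k(1+d/\mu)}\mathbb P(T\ge2^k)=\sum_{l\ge k}2^{-(l-k)(1+d/\mu)}\,2^{ld/\mu}g_l .$$

So (3.1) would hold. This proves (4.1).

*Part III: Proof of (b).* Declare the opportunity $(z,k,I)$ present if all $m$ owners of $z$ are flagged in $I$, and let $\hat I$ be the closure of $I$. Sites at distance greater than $b$ have no common owner. By (4.1), Lemma 4 applies with $\delta=\eta$, once $L$ is large enough for its finitely many sites to fit in the grid. Repeat the selection independently in consecutive time blocks of length $t_0$.

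Let $\underline x_z(t)$ be the minimum of $1$ and all results delivered for $z$ by time $t$. It is nonincreasing in $t$, and $x_z(t)\ge\underline x_z(t)$. By (2.2), a result for $z$ with reading time $s$ is at least $c_0\,\underline x_{z'}(s)$, both for $z'=z$ and for $z'\sim z$. Consequently:

* $\underline x_z(t)\ge c_0\,\underline x_{z'}(t)$ whenever $z'\sim z$;
* one delivery multiplies $\underline x_z$ by a factor of at least $c_0$.

Move a marker along the tours, keeping it at each selected site throughout its window. The value of $-\log\underline x$ at the marker grows by at most $\log(1/c_0)$ for each step and for each delivery at the marker's site.

A flagged processor starts at most $\eta|I|$ tasks in $I$, because the task that uses the positive variable outlasts $I$. It therefore delivers at most $\eta|I|+2$ times in $\hat I$. In any interval of length $\tau$, a processor delivers at most $\tau+1$ times. A block contains at most $t_0/(\eta2^{k_0})\le\eta t_0$ selected windows. So, when $t$ is a multiple of $t_0$,

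$$-\log\underline x_0(t)\le C\big(\eta t+\text{uncovered length in }(0,t)\big),$$

with $C$ independent of $\eta$. The law of large numbers gives $\lambda_L\le2C\eta$ almost surely. As $\eta$ is arbitrary, (b) follows. ∎

## 5. Convergence Analysis of Method-W

**Theorem 2:** *Assume (1)–(3).*

*(a) If $\mathcal I_1<\infty$, the conclusion of Theorem 1(a) holds for Method-W with arbitrary weights.*

*(b) If $\mathcal I_1=\infty$ and all owners have weight at least $e_0>0$, independently of $L$, then Method-W for the model problem (2.2) satisfies $\mathbb E\lambda_L\to0$ as $L\to\infty$.*

**Proof:** *Part I: Proof of (a).* For each site choose a *principal* owner, of weight at least $1/m$. Consider a delivery of weight $e$ at $z$. Let $\varepsilon^-$ and $\varepsilon^+$ be the errors at $z$ before and after it. Let $\varepsilon'$ be the largest error within distance $b$ at the reading time. Then $\varepsilon^+\le(1-e)\varepsilon^-+e\sigma\varepsilon'$, so

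$$\varepsilon^+\le\sqrt\sigma\,\varepsilon'\qquad\text{or}\qquad\varepsilon^+\le\frac{1-e}{1-e\sqrt\sigma}\,\varepsilon^- .$$

Trace an error backwards from time $t$. In the first case, jump to the site and time of $\varepsilon'$. In the second, pass the delivery and stay at $z$. No factor exceeds $1$. Each jump, and each passed delivery of a principal owner, contributes a factor of at most

$$q=\max\Big\{\sqrt\sigma,\ \frac{m-1}{m-\sqrt\sigma}\Big\}<1 .$$

Let $N$ be the number of these events. Then $(0,t)$ splits into at most $2N+1$ intervals, each lying within a single task of an owner of the site concerned. Interpolating linearly during the jumps gives a $b$-Lipschitz curve. Lemma 3 with $\mu=1$ and $\epsilon=1/4$ yields $t\le(2N+1)w+t/2$ for all large $t$. Hence $\lambda_L\ge\log(1/q)/(4w)$.

*Part II: Selection of long tasks.* In the model problem $0<x_z(t)\le1$, so $\lambda_L\ge0$. If $\mathcal I_m=\infty$, assertion (b) follows from Theorem 1(b). Assume therefore that $\mathcal I_m<\infty$. Then $m\ge2$, and $\mathbb ET<\infty$ by (3.1). From now on $C$ may depend on $e_0$, but not on $\eta$.

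Fix a small power of two $\eta$. Take $w$ from Lemma 3 with $\mu=m$ and $\epsilon=\eta^2$, and put $\delta=\eta^2/w$.

Use the representation of Section 4, and fix one owner for each site. Declare $(z,k,I)$ present if the fixed owner of $z$ is flagged in $I=[s,s+\ell)$, where $\ell=\eta2^k$. Let $\xi$ be its first positive variable for this window, with index $j\le\eta\ell$, and put

$$\hat I=[\,s-\ell,\ s+\ell+\xi\,].$$

By (4.1) with $\mu=1$, Lemma 4 applies for large $L$. Repeat it in consecutive blocks, and let $t$ be a multiple of $t_0$.

Call a selected interval *realized* if the owner starts a $j$-th task in $I$ and this task has duration $\xi$. To bound the probability that this fails, condition on the selections up to time $t$. They reveal only that certain variables vanish, together with the values of the selected variables. All other variables keep their independent laws.

For any task, let $\tilde T$ be the maximum of its unselected variables. Given the past, $\tilde T$ is stochastically dominated by $T$. A task whose duration is given by a selected variable lies within the corresponding $\hat I$, so it cannot meet another selected window. Hence an interval is realized unless one of three events occurs.

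* A task started before $s$ has $\tilde T$ long enough to pass $s+\ell/2$. This has probability at most $\sum_{u\ge0}\mathbb P(T>u+\ell/2)$.
* The first $j-1$ tasks started in $I$, as far as they exist, have total duration at least $\ell/2$. By Markov's inequality, this has probability at most $2\eta\,\mathbb ET$.
* The $j$-th task has $\tilde T>2^k$. This has probability at most $\mathbb P(T>2^k)$.

For large $k_0$, the sum of these bounds is at most $C\eta$. Let $Z(t)$ be the length of the part of $(0,t)$ not covered by realized intervals. Together with Lemma 4(ii), we obtain

$$\mathbb EZ(t)\le C\eta t. \tag{5.1}$$

*Part III: Transport of the error.* As $m\ge2$, every delivery retains at least the fraction $e_0$ of the old value. Thus

$$x_z(v')\ge e_0^{\,m(v'-v+1)}\,x_z(v)\qquad(v\le v'). \tag{5.2}$$

If an owner of $z$ reads at time $v$ and delivers at time $v'$, then

$$x_z(v')\ge e_0^{\,m}c_0\,x_{z'}(v)\qquad(z'=z\ \text{ or }\ z'\sim z), \tag{5.3}$$

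however long the task is.

Let a marker follow the tours. The steps leading to a selected site are released at the left end of its interval $\hat I$, and are performed in order. A step to $z$ begun at time $v$ ends with the first delivery for $z$ whose reading time is at least $v$. The marker is *busy* during steps, and otherwise stays where it is.

Each step lasts at least one time unit, so linear interpolation gives a $1$-Lipschitz curve. During a step, each owner of the target delivers at most once before the end. As in Part I of Theorem 1, the step splits into at most $m+1$ pieces without deliveries. At most $\delta t$ steps are released by time $t$. By Lemma 3, almost surely for large $t$, the total busy time is at most

$$(m+1)w\delta t+2\eta^2t\le C\eta^2t .$$

Consider a realized interval with window $[s,s+\ell)$. If the marker is idle at time $s$, it is at the selected site. We then say that it *rides* the task of duration $\xi$, and we apply (5.3) across this task.

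Otherwise the marker has been busy throughout $[s-\ell,s]$. Since $|\hat I|\le4\ell/\eta$, the intervals missed in this way have total length at most $C\eta t$. In the remaining realized intervals, the time outside the rides totals at most $2\eta t$. So the marker rides for all but $Z(t)+C\eta t$ of the time.

There are at most $2\eta t$ steps and rides. Apply (5.3) to the task used in each of them, and (5.2) at all other times. This gives, almost surely for large $t$,

$$-\log\|x(t)\|\le C\big(Z(t)+\eta t\big).$$

By (5.1) and Fatou's lemma, $\mathbb E\lambda_L\le C\eta$ for all large $L$. As $\eta$ is arbitrary, (b) follows. ∎

Three remarks conclude the paper.

**Remark I:** Suppose $\mathbb P(T>t)\asymp t^{-\beta}(\log t)^{-\kappa}$ as $t\to\infty$. Then $\mathcal I_m<\infty$ exactly when $\beta>1+d/m$, or when $\beta=1+d/m$ and $\kappa>(d+2)/(2m)$. The moment condition $\mathbb ET^{1+d/m}<\infty$ is therefore not sufficient if $2m<d+2$, and not necessary if $2m>d+2$. If $2m=d+2$, it is the exact criterion, by (1.3).

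**Remark II:** Under $\mathcal I_1<\infty$, the synchronous multisplitting iteration with local coupling also needs only bounded time per step, provided each processor waits only for those with homes within distance $3b$. Indeed, the time for $p$ steps is the largest sum of $p$ durations, one from each step, along a path of slope $3b$. The classes below $k_0$ contribute at most $2^{k_0}p$. The classes above a large $k_1(L)$ eventually contribute at most $p$, by the law of large numbers applied to all processors together. The other classes eventually contribute at most $Cp$, by Lemma 1. Hence, with weights bounded away from zero, the asynchronous scheme (1.2) is scalable only for laws under which local synchronization is scalable too.

**Remark III:** The rates are asymptotic in time, and $\sigma$ must be independent of $L$. The theorems do not cover one-level methods for the pure Poisson problem, where $\sigma\to1$. Nor do they cover machines that can abort tasks or transfer sites to new owners.
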